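# Federated Matrix Factorization: A Short Convergence Proof for Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—FedMAvg is a model averaging algorithm of Wang and Chang for constrained federated matrix factorization (FedMF). Their main theorem bounds its average stationarity gap under heterogeneous data, multiple local updates and client sampling. The original proof follows a projected average of the local models through every local step and uses five supporting lemmas. In this paper, we derive the theorem from one projection inequality and a short induction, both proved in full. We treat the update of the shared factor in each round as a single inexact projected gradient step, and use nothing about the intermediate averages except their feasibility. The argument covers the entire parameter range of the theorem and gives a bound that is no larger in any term, with two terms removed. We also show that the smoothness assumption must cover the unprojected local iterates, as the original proof implicitly requires.

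## I. Introduction

Matrix factorization (MF) approximates a data matrix $\mathbf X$ by a product $\mathbf W\mathbf H$ of two structured factors. With a loss $\Phi$, regularizers $R_W,R_H$ and constraint sets $\mathcal W,\mathcal H$, the problem reads

$$
\min_{\mathbf W\in\mathcal W,\ \mathbf H\in\mathcal H}\ \Phi(\mathbf X,\mathbf W\mathbf H)+R_W(\mathbf W)+R_H(\mathbf H). \tag{1}
$$

In federated learning (FL), the columns of $\mathbf X$ stay with the clients that own them. Each client keeps its own columns of $\mathbf H$, and a server coordinates the estimation of $\mathbf W$.

For this setting, Wang and Chang [1] introduced FedMAvg, which combines alternating minimization with the model averaging of FedAvg [2]. The clients take unprojected gradient steps in $\mathbf W$, and the server projects the average of a random sample of their models. The main result of that work, [1, Theorem 1], quantifies the effects of sampling, heterogeneity and local steps on convergence. Our purpose is to prove it simply.

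### A. Related Works

The proof in [1] establishes approximate descent at every local step along a virtual sequence, the projected average of the local models. It must therefore control the distance from each local model to the average, and from the average to its projection. These estimates are coupled and are closed by a self-bounding inequality. A further lemma converts the increments of the virtual sequence into stationarity gaps. We are not aware of a shorter proof in the literature. Later analyses with shared and local variables leave either the shared variable [3] or both variables [4], [5] unconstrained.

The tools we use are known. Analyzing a whole round as one step, with drift measured from the start of the round, is standard for unconstrained FL; see Karimireddy et al. [6]. Closest to our argument are Zhang, Hu and Johansson [7], who write a round as one inexact proximal gradient step, and Zhu et al. [8], who carry this approach to orthogonal nonnegative MF. Those two works study different, drift-corrected algorithms with all clients participating, and use auxiliary Lyapunov functions. Our Lemma 1 is a form of the usual inexact projected gradient estimate of Ghadimi, Lan and Zhang [9]. Its proof compares the inexact step with the exact one, as in Reddi et al. [10].

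### B. Contributions

1. We give a short, self-contained proof of [1, Theorem 1]. An analysis by whole rounds seems at first insufficient, because the theorem also counts the gaps at the intermediate virtual iterates. Our observation is that a round with one $\mathbf W$-step has no such iterate, while in a longer round the trivial bound on the gaps already fits within the last term of the theorem. The coupled consensus estimates, the self-bounding inequality and the conversion lemma are then unnecessary.

2. The same argument yields a sharper bound, valid for any schedule of local steps and under a weaker step size condition. It also yields the full participation result [1, Corollary 1].

**Synopsis:** Section II recalls the model. Section III describes FedMAvg and states the results, and Section IV concludes. Appendix A contains the whole proof of the main theorem.

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\mathcal P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$.

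## II. FedMF Model

There are $P$ clients. Client $p$ holds a fraction $\omega_p>0$ of the data columns and the corresponding block $\mathbf H_p$ of $\mathbf H=[\mathbf H_1,\ldots,\mathbf H_P]$, so that $\sum_p\omega_p=1$. When the loss, $R_H$ and $\mathcal H$ separate across clients, problem (1) becomes

$$
\min_{\mathbf W\in\mathcal W,\ \mathbf H_p\in\mathcal H_p}\ F(\mathbf W,\mathbf H)\triangleq\sum_{p=1}^P\omega_pF_p(\mathbf W,\mathbf H_p), \tag{2}
$$

where $F_p$ is the cost of client $p$. Only the form (2) is used below.

## III. Federated MF by Model Averaging

### A. FedMAvg Algorithm

Fix a feasible starting point $(\mathbf W^1,\mathbf H^0)$ and positive integers $Q_1$ and $Q_2^s$, and put $Q^s=Q_1+Q_2^s$. Round $s=1,\ldots,S$ proceeds as follows.

**Local updates:** Every client sets $\mathbf W_p^{s,0}=\mathbf W^s$ and $\mathbf H_p^{s,0}=\mathbf H_p^{s-1}$. For $t=1,\ldots,Q_1$, it keeps $\mathbf W_p^{s,t}=\mathbf W^s$ and computes

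$$
\mathbf H_p^{s,t}=\mathcal P_{\mathcal H_p}\Big(\mathbf H_p^{s,t-1}-\frac1c\nabla_{H_p}F_p(\mathbf W^s,\mathbf H_p^{s,t-1})\Big). \tag{3}
$$

Let $\mathbf H_p^s=\mathbf H_p^{s,Q_1}$. For $t=Q_1+1,\ldots,Q^s$, the client keeps $\mathbf H_p^{s,t}=\mathbf H_p^s$ and computes

$$
\mathbf W_p^{s,t}=\mathbf W_p^{s,t-1}-\frac1{d^s}\nabla_WF_p(\mathbf W_p^{s,t-1},\mathbf H_p^s). \tag{4}
$$

**Partial client communication:** Independently of the past, the server draws a multiset $\mathcal A^s$ of $m$ clients, with replacement and with probabilities $\omega_1,\ldots,\omega_P$. Define the virtual iterates

$$
\widetilde{\mathbf W}^{s,t}=\mathcal P_{\mathcal W}\Big(\frac1m\sum_{p\in\mathcal A^s}\mathbf W_p^{s,t}\Big). \tag{5}
$$

The server's next model is $\mathbf W^{s+1}=\widetilde{\mathbf W}^{s,Q^s}$. Observe that $\widetilde{\mathbf W}^{s,t}=\mathbf W^s$ for $t\le Q_1$. All clients run (3) and (4), whether or not they are drawn, so the local iterates and step sizes of round $s$ do not depend on $\mathcal A^s$.

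### B. Convergence Analysis of FedMAvg

We work under the assumptions used in [1].

**Assumption 1.** The sets $\mathcal W$ and $\mathcal H_p$ are compact and convex, and $F_p\ge\underline F>-\infty$ on $\mathcal W\times\mathcal H_p$ for every $p$.

**Assumption 2.** Each $F_p$ is continuously differentiable. The map $\nabla_{H_p}F_p(\mathbf W^s,\cdot)$ is $L_{H_p}^s$-Lipschitz on $\mathcal H_p$. The map $\nabla_WF_p(\cdot,\mathbf H_p^s)$ is $L_{W_p}^s$-Lipschitz on a set containing $\mathcal W$ and the points at which (4) evaluates it.

The wording in [1] names only $\mathcal W$ in the last condition, but the proof there applies it at the local iterates as well. Remark 1 shows that this cannot be avoided.

As in [1], let $L_W^s=\big(\sum_p\omega_p(L_{W_p}^s)^2\big)^{1/2}$. Since $L_W^s\ge\sum_p\omega_pL_{W_p}^s$, it is a Lipschitz constant of $\nabla_WF(\cdot,\mathbf H^s)$ on $\mathcal W$. Also as in [1], the bounds are expressed through constants such that $L_{H_p}^s\le\overline L_H$, $\ 0<\underline L_W\le L_{W_p}^s\le\overline L_W$, and

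$$
\|\nabla_WF_p(\mathbf W,\mathbf H_p)-\nabla_WF(\mathbf W,\mathbf H)\|\le\zeta,\qquad\|\nabla_WF(\mathbf W,\mathbf H)\|\le\phi \tag{6}
$$

at all feasible $(\mathbf W,\mathbf H)$. Stationarity is measured by the gaps

$$
\begin{aligned}
G_H^{s,t}&=\sum_{p=1}^P\omega_p\,c^2\Big\|\mathbf H_p^{s,t}-\mathcal P_{\mathcal H_p}\Big(\mathbf H_p^{s,t}-\frac1c\nabla_{H_p}F_p(\widetilde{\mathbf W}^{s,t},\mathbf H_p^{s,t})\Big)\Big\|^2,\\
G_W^{s,t}&=(d^s)^2\Big\|\widetilde{\mathbf W}^{s,t}-\mathcal P_{\mathcal W}\Big(\widetilde{\mathbf W}^{s,t}-\frac1{d^s}\nabla_WF(\widetilde{\mathbf W}^{s,t},\mathbf H^{s,t})\Big)\Big\|^2.
\end{aligned}
$$

Finally, put $T=\sum_{s=1}^SQ^s$, $\ F^0=F(\mathbf W^1,\mathbf H^0)$, and

$$
\Gamma=\sum_{s=1}^S\mathbb E\bigg[\sum_{t=1}^{Q_1}G_H^{s,t-1}+\sum_{t=Q_1+1}^{Q^s}G_W^{s,t-1}\bigg].
$$

Part (b) of the following theorem is [1, Theorem 1]. Part (a) is the sharper bound from which we deduce it.

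**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $c=\gamma_1\overline L_H/2$ with $\gamma_1>1$, let $d^s=\gamma_2L_W^s$, and write $D_H=\frac{\gamma_1^2\overline L_H}{2(\gamma_1-1)}$.*

*(a) If $\gamma_2\ge2Q_2^s\,\overline L_W/\underline L_W$ for all $s$, then, with $D_0=\max\{D_H,\,2\gamma_2\overline L_W\}$,*

$$
\Gamma\le D_0\bigg[F^0-\underline F+\sum_{s=1}^S\frac{Q_2^s}{\gamma_2\underline L_W}\Big(\frac{\zeta^2}m+\frac{(Q_2^s-1)^2(\zeta+\phi)^2}{\gamma_2^2}\Big)\bigg]+2\phi^2\sum_{s=1}^S(Q_2^s-1). \tag{7}
$$

*(b) If $Q_2^s=\lfloor\hat Q/s\rfloor+1$ and $\gamma_2\ge Q_2^1\sqrt{2(7+4\overline L_W^2/\underline L_W^2)}$, then*

$$
\begin{aligned}
\frac\Gamma T\le{}&\frac DT(F^0-\underline F)+\frac{8D\zeta^2}{m\gamma_2\underline L_W}+\frac{96\zeta^2}m+\frac{2D(1+8/m)(\frac{11}3\zeta^2+\phi^2)\sum_sC_1^s}{T\gamma_2^3\underline L_W}\\
&+\frac{(\frac{11}3\zeta^2+\phi^2)\sum_sC_2^s}{T\gamma_2^2}+\frac{3(\zeta^2+\phi^2)\sum_sC_1^s}{2T},
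\end{aligned} \tag{8}
$$

*where $D=D_H+\frac{6(\gamma_2^2+1)\overline L_W^2}{(\gamma_2-1)\underline L_W}$ and*

$$
C_1^s=Q_2^s(Q_2^s-1)(2Q_2^s-1),\qquad C_2^s=6\Big(\frac32Q_2^s(Q_2^s-1)+4+\frac{32}m\Big)C_1^s.
$$

**Proof:** See Appendix A.

The third and fifth terms of (8) have no counterpart in (7). For the diminishing schedule with an integer $\hat Q\ge1$, the last sum in (7) is at most $\hat Q(1+\ln\hat Q)$, whereas the sum $\sum_sC_1^s$ in the last term of (8) is at least $2\hat Q^3$. For a constant schedule $Q_2^s>1$, both bounds on $\Gamma/T$ retain a multiple of $\phi^2$ that does not decay with $S$.

When every client uploads its model, the sampling term disappears.

**Corollary 1.** *Replace $\frac1m\sum_{p\in\mathcal A^s}$ in (5) by $\sum_{p=1}^P\omega_p$. Under the conditions of Theorem 1(b),*

$$
\frac\Gamma T\le\frac DT(F^0-\underline F)+\frac1T\Big(\frac{D(\zeta^2+\phi^2)}{\gamma_2^3\underline L_W}+\frac{\phi^2}3\Big)\sum_{s=1}^SC_1^s.
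$$

**Proof:** Make the same replacement in Appendix A. The first average in (13) is then zero, so the terms containing $\zeta^2/m$ drop out of (14), (7) and (17). ∎

This bound is termwise at most that of [1, Corollary 1].

**Remark 1 (Domain of the Lipschitz condition).** The steps (4) may leave $\mathcal W$, and [1] uses the Lipschitz inequality at the resulting points, for instance in the proof of its Lemma 2. This is harmless for the squared Frobenius loss with a zero or quadratic $R_W$, where the gradient is affine in $\mathbf W$. However, if the inequality is assumed only between points of $\mathcal W$, then (8) is false.

To see this, take $P=m=1$, $\mathcal W=[0,1]$, $\mathcal H=[0,0.01]$ and

$$
F(w,h)=w+\tfrac12(w-100h)^2+100\min\{w,0\}^2.
$$

On the feasible set we have $\underline F=\zeta=0$, $\phi=2$, $\underline L_W=\overline L_W=1$ and $\overline L_H=10^4$. Start at $(0,0)$, so that $F^0=0$, and let $Q_1=\hat Q=1$, $S=2$, $\gamma_1=2$ and $\gamma_2=10>2\sqrt{22}$. In round 1, $h$ stays at $0$ and the local model moves $0\to-0.1\to1.81$. Round 2 therefore starts at $(1,0)$, which gives $\Gamma\ge G_H^{2,0}=10^4$. But $D=20000+202/3$, and (8) would give $\Gamma\le0.432D+56.16+36<8762$.

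## IV. Conclusion

We have proved the convergence theorem for FedMAvg, with a sharper bound, by applying one projection inequality to both blocks of variables. The objective is evaluated only at the server's models, and the drift of each client is bounded separately. The virtual averages enter only through their feasibility.

## Appendix A: Proof of Theorem 1

Both blocks are handled by the following inequality.

**Lemma 1.** *Let $\nabla f$ be $L$-Lipschitz on a closed convex set $\mathcal C$. Let $\mathbf x\in\mathcal C$, $\mathbf g=\nabla f(\mathbf x)$ and $a>0$. For an arbitrary error $\mathbf e$, put*

$$
\mathbf x^+=\mathcal P_{\mathcal C}\big(\mathbf x-(\mathbf g+\mathbf e)/a\big),\qquad\mathbf u=a(\mathbf x-\mathbf x^+),\qquad\mathbf v=a\big(\mathbf x-\mathcal P_{\mathcal C}(\mathbf x-\mathbf g/a)\big).
$$

*Then $\|\mathbf v\|\le\|\mathbf g\|$ and*

$$
\|\mathbf v\|^2+(1-L/a)\|\mathbf u\|^2\le2a\big(f(\mathbf x)-f(\mathbf x^+)\big)+\|\mathbf e\|^2. \tag{9}
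$$

**Proof:** Recall that $\langle\mathbf z-\mathcal P_{\mathcal C}\mathbf z,\ \mathbf y-\mathcal P_{\mathcal C}\mathbf z\rangle\le0$ for all $\mathbf y\in\mathcal C$. Applying this to the exact step with $\mathbf y=\mathbf x$, and to the inexact step with $\mathbf y=\mathbf x-\mathbf v/a$, gives

$$
\langle\mathbf g,\mathbf v\rangle\ge\|\mathbf v\|^2,\qquad\langle\mathbf g+\mathbf e,\mathbf u-\mathbf v\rangle\ge\langle\mathbf u,\mathbf u-\mathbf v\rangle.
$$

The first inequality implies $\|\mathbf v\|\le\|\mathbf g\|$. Adding the two and using $2\langle\mathbf e,\mathbf u-\mathbf v\rangle\le\|\mathbf u-\mathbf v\|^2+\|\mathbf e\|^2$, we get

$$
2\langle\mathbf g,\mathbf u\rangle\ge2\|\mathbf v\|^2+2\langle\mathbf u,\mathbf u-\mathbf v\rangle-\|\mathbf u-\mathbf v\|^2-\|\mathbf e\|^2=\|\mathbf u\|^2+\|\mathbf v\|^2-\|\mathbf e\|^2.
$$

Substituting this into the smoothness bound $f(\mathbf x^+)\le f(\mathbf x)-\frac1a\langle\mathbf g,\mathbf u\rangle+\frac L{2a^2}\|\mathbf u\|^2$ proves (9). ∎

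Now fix a round $s$. Write $q=Q_2^s$ and $d=d^s$, and let $\mathbb E_s$ be the expectation over $\mathcal A^s$ given the earlier rounds. The hypothesis of part (a) gives $d\ge2q\overline L_W$.

**Objective Descent w.r.t. $\mathbf H$:** Apply Lemma 1 to a step of (3), with $a=c$, $L=\overline L_H$ and $\mathbf e=\mathbf 0$. Here $\mathbf u=\mathbf v$, so $\|\mathbf v\|^2$ is at most $2c/(2-\overline L_H/c)=D_H$ times the decrease of $F_p$ in that step. Summing over $t$, and over $p$ with weights $\omega_p$, we obtain

$$
0\le\sum_{t=1}^{Q_1}G_H^{s,t-1}\le D_H\Delta_H^s,\qquad\Delta_H^s\triangleq F(\mathbf W^s,\mathbf H^{s-1})-F(\mathbf W^s,\mathbf H^s). \tag{10}
$$

**Objective Descent w.r.t. $\mathbf W$:** Let $\mathbf g=\nabla_WF(\mathbf W^s,\mathbf H^s)$, and let $\mathbf g_{p,j}=\nabla_WF_p(\mathbf W_p^{s,Q_1+j},\mathbf H_p^s)$ for $0\le j<q$. Put $B=\zeta+\phi$, so that $\|\mathbf g_{p,0}\|\le B$ by (6). If $\|\mathbf g_{p,i}\|\le2B$ for all $i<j$, then (4) and Assumption 2 give

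$$
\|\mathbf g_{p,j}-\mathbf g_{p,0}\|\le\frac{L_{W_p}^s}d\sum_{i<j}\|\mathbf g_{p,i}\|\le\frac{2jBL_{W_p}^s}d\le B, \tag{11}
$$

and hence $\|\mathbf g_{p,j}\|\le2B$. By induction, (11) holds for every $j<q$. The mean drift $\mathbf b_p=\frac1q\sum_{j<q}(\mathbf g_{p,j}-\mathbf g_{p,0})$ therefore satisfies $\|\mathbf b_p\|\le(q-1)BL_{W_p}^s/d$.

Summing the steps (4) shows that the server makes a single inexact projected gradient step,

$$
\mathbf W^{s+1}=\mathcal P_{\mathcal W}\Big(\mathbf W^s-\frac qd(\mathbf g+\mathbf e^s)\Big), \tag{12}
$$

whose error is

$$
\mathbf e^s=\frac1m\sum_{p\in\mathcal A^s}(\mathbf g_{p,0}-\mathbf g)+\frac1m\sum_{p\in\mathcal A^s}\mathbf b_p. \tag{13}
$$

Given the earlier rounds, all $\mathbf g_{p,0}$ and $\mathbf b_p$ are fixed. The first average thus consists of $m$ independent terms of mean zero and norm at most $\zeta$. Applying Jensen's inequality to the second average, we find

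$$
\frac12\mathbb E_s\|\mathbf e^s\|^2\le\frac{\zeta^2}m+\sum_{p=1}^P\omega_p\|\mathbf b_p\|^2\le\frac{\zeta^2}m+\frac{(q-1)^2B^2}{\gamma_2^2}, \tag{14}
$$

where the last step uses $d^2=\gamma_2^2\sum_p\omega_p(L_{W_p}^s)^2$.

Next, apply Lemma 1 to (12), with $f=F(\cdot,\mathbf H^s)$ and $a=d/q\ge L_W^s$. Dropping the nonnegative term in $\mathbf u$ gives

$$
\Delta_W^s\triangleq F(\mathbf W^s,\mathbf H^s)-F(\mathbf W^{s+1},\mathbf H^s)+\frac q{2d}\|\mathbf e^s\|^2\ \ge\ \frac q{2d}\|\mathbf v\|^2\ \ge\ 0. \tag{15}
$$

There are two cases.

- If $q=1$, the only $\mathbf W$-gap of the round is $G_W^{s,Q_1}=\|\mathbf v\|^2$, which is at most $2d\Delta_W^s$ by (15).
- If $q\ge2$, each of the $q$ gaps is at most $\phi^2$, by (6) and the first claim of Lemma 1 at the feasible point $\widetilde{\mathbf W}^{s,t-1}$. Their sum is at most $q\phi^2\le2(q-1)\phi^2$.

Since $\Delta_W^s\ge0$ and $d\le\gamma_2\overline L_W$, in both cases

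$$
\sum_{t=Q_1+1}^{Q^s}G_W^{s,t-1}\le2\gamma_2\overline L_W\,\Delta_W^s+2(q-1)\phi^2. \tag{16}
$$

**Derivation of the Main Result:** Both $\Delta_H^s$ and $\Delta_W^s$ are nonnegative. By (10) and (16), the gaps of round $s$ therefore sum to at most $D_0(\Delta_H^s+\Delta_W^s)+2(Q_2^s-1)\phi^2$. The objective values telescope:

$$
\sum_{s=1}^S(\Delta_H^s+\Delta_W^s)=F^0-F(\mathbf W^{S+1},\mathbf H^S)+\sum_{s=1}^S\frac{Q_2^s}{2d^s}\|\mathbf e^s\|^2.
$$

Use $F(\mathbf W^{S+1},\mathbf H^S)\ge\underline F$ and $d^s\ge\gamma_2\underline L_W$, take expectations, and insert (14). This proves (7).

For part (b), we have $\gamma_2\ge\sqrt8\,Q_2^1\overline L_W/\underline L_W$ and $Q_2^s\le Q_2^1$, so part (a) applies. Moreover, $\sum_sQ_2^s\le T$, and $D_0\le D$ because $(\gamma_2^2+1)/(\gamma_2-1)\ge\gamma_2$. For every integer $q=Q_2^s\ge1$,

$$
q(q-1)^2\le\tfrac12C_1^s,\qquad2(q-1)\le\tfrac13C_1^s.
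$$

Together with $(\zeta+\phi)^2\le2(\zeta^2+\phi^2)$, these inequalities turn (7) into

$$
\frac\Gamma T\le\frac DT(F^0-\underline F)+\frac{D\zeta^2}{m\gamma_2\underline L_W}+\frac{D(\zeta^2+\phi^2)\sum_sC_1^s}{T\gamma_2^3\underline L_W}+\frac{\phi^2\sum_sC_1^s}{3T}. \tag{17}
$$

The four terms of (17) are at most the first, second, fourth and sixth terms of (8), respectively. The other two terms of (8) are nonnegative, so (8) follows. ∎
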